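# Ignoring dropout in robust generalized estimating equations: a characterization of the exponential score and an information bound

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- We ask whether robust estimating equations can ignore random dropout, as ordinary GEE can under normal errors and a correct working correlation.
- For AR(1) errors with finite variance, three or more visits and a broad class of redescending scores, this forces the exponential score and normal innovations.
- For normal errors with any correlation matrix, we find the exact information bound for bounded-influence estimators that keep both validity guarantees of GEE.
- In normal and Poisson random intercept models, such estimators can use only the first two visits, to first order.

*Keywords:* Bounded influence; Dropout; Exponential score; Generalized estimating equations; Missing at random; Semiparametric efficiency

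## ABSTRACT

Generalized estimating equations (GEE) are unbiased in a marginal model whatever the dependence. With normal errors and a correct working correlation, they are also unbiased under any dropout at random. We ask whether the robust GEE of Lv, Yang and Guo (2015) can keep both guarantees.

Take at least three visits with separate means, and AR(1) errors with a nonzero coefficient and i.i.d. innovations of finite variance and full support. Consider bounded, continuous, odd, sign-preserving scores with $\int u\psi(u)\,du<\infty$. Some working matrix removes the dropout bias if and only if the innovations are centered normal, the score is the exponential score, and its tuning parameter follows an explicit recursion across visits. A common tuning parameter never works. The resulting smooth-threshold equations have a root with the oracle property, under moment and nonsingularity conditions, and need no dropout model.

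We then consider all asymptotically linear estimators that keep both guarantees locally, at normal errors with completely random dropout. If the influence function is bounded, the available information is exactly that contributed by the visits whose regression on the past involves at most one earlier visit. Under exchangeable correlation only two visits remain. Related results are proved for Markov generalized linear models and Poisson random intercept models.

## 1. Introduction

Longitudinal studies commonly contain both outlying measurements and subjects who leave early. The GEE method of Liang and Zeger (1986) is sensitive to outliers. The usual remedy applies a bounded score to each Pearson residual and then combines the visits through a working correlation matrix; see He et al. (2005), Wang et al. (2005) and Fan et al. (2012). Following Wang et al. (2013), Lv, Yang and Guo (2015) replaced Huber's score by the exponential score, which up to a constant is

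$$\psi_\gamma(u)=u\exp(-u^2/\gamma).\tag{1}$$

They called the resulting equations ERGEE and added the smooth threshold of Ueki (2009) to select variables. Their theory treats the numbers of visits as fixed, and their unbalanced simulation removes visits independently of the responses.

Ordinary GEE has two separate guarantees for incomplete data. It is unbiased if the marginal model holds given the number of visits, whatever the dependence. It is also unbiased if dropout depends on past responses, provided that the errors are normal and the working correlation is right (Liang and Zeger, 1986; Jansen et al., 2006). Linear conditional means are enough for the second guarantee; see Qu et al. (2010). Neither guarantee needs a model for dropout. ERGEE is built to keep the first. Can it keep the second as well? If not, can any robust estimator keep both?

Existing robust methods for dropout mostly weight by estimated inverse probabilities, following Robins et al. (1995), or model the missing outcomes. Examples are Yi and He (2009), Qin et al. (2016) and Cantoni and de Luna (2018). The ingredients of our approach also have precedents. Martingales were used for dropout by Diggle et al. (2007) and Farewell (2010). Conditionally centered scores are standard for time series (Künsch, 1984; Kessler and Sørensen, 1999). Additive functions arise in models with known marginals (Bickel et al., 1991), and Shen (1995) studied bounded influence functions in semiparametric models. To our knowledge, neither of the two questions above has been answered.

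We make three contributions.

(i) For AR(1) errors of finite variance, at least three visits, and redescending scores with $\int u\psi(u)\,du<\infty$, we show that the second guarantee characterizes the exponential score and the normal innovation law together. The tuning parameter must change from visit to visit, so ERGEE as proposed does not have the guarantee.

(ii) For the linear model with a normal AR(1) working law, we give closed-form equations with both guarantees and prove a local oracle property.

(iii) For normal errors with any correlation matrix, we find the exact information bound for all bounded-influence estimators that keep both guarantees near completely random dropout. It equals the usual bound under AR(1) correlation. Under exchangeable correlation it equals the information in the first two visits, however large the influence bound is.

Section 2 states the results, Section 3 discusses implementation, and Section 4 evaluates the formulas. Section 5 concludes. Conditions and proofs are in the Appendix.

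## 2. Methodology

### 2.1. Robust estimating equations that can ignore dropout

We suppress the subject index. The planned responses are $Y=(y_1,\dots,y_m)^\top$, and $X=(x_1,\dots,x_m)^\top$ is a fully observed $m\times p$ covariate matrix. Only the first $T\ge1$ responses are observed. A subscript $(t)$ selects the first $t$ rows, and $\mathcal F_t=\sigma(X,Y_{(t)})$, with $\mathcal F_0=\sigma(X)$.

Dropout is *at random* (MAR; Rubin, 1976) if $P(T=t\mid X,Y)$ is $\mathcal F_t$-measurable for every $t$. A subject with $t$ visits contributes an $\mathcal F_t$-measurable vector $U_t$ to the estimating equations. We call the equations *ignorable* if, at the true parameter, $EU_T=0$ for every MAR mechanism.

For the linear model $y_t=x_t^\top\beta+e_t$ with a fixed design, consider

$$U_t=X_{(t)}^\top Q_t\,g_{(t)},\qquad g_j=\psi(e_j/c_j)-C_j.\tag{2}$$

Here $Q_t$ is any invertible $t\times t$ matrix, the $c_j>0$ are tuning constants, and the $C_j$ are centering constants. ERGEE with fixed nuisance parameters is a special case. It has the score (1) and equal $c_j$, and $Q_t$ is an inverse working correlation times a diagonal weight matrix.

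Let $\psi$ be bounded, continuous, odd and not identically zero. We consider two classes.

- **(R)** $\psi\ge0$ on $[0,\infty)$ and $\int_0^\infty u\psi(u)\,du<\infty$. This includes (1) and the scores of Tukey, Hampel and Andrews.
- **(M)** $\psi$ is nondecreasing. This includes Huber's score.

**Theorem 1.** *Let $m\ge3$ and let $X$ have rank $m$, as when each visit has its own mean. Suppose that $e_t=\rho e_{t-1}+\xi_t$ with $0<|\rho|<1$. Assume that $e_1,\xi_2,\dots,\xi_m$ are independent, each with support $\mathbb R$, and that the $\xi_t$ have a common law with finite variance $v$.*

*For $\psi$ in class* (R)*, there exist $Q_t$ and $C_t$ that make* (2) *ignorable if and only if all of the following hold:*

(a) *$\xi_t\sim N(0,v)$;*

(b) *$\psi(u/c_t)$ is proportional to $u\exp(-u^2/\gamma_t)$ for some $\gamma_t>0$;*

(c) *$\rho^2\gamma_{t-1}=\gamma_t+2v$ for $t=2,\dots,m$.*

*For $\psi$ in class* (M)*, the same holds with $\operatorname{erf}(u/\sqrt{\gamma_t})$ in* (b)*. In both classes, sufficiency holds for every design.*

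**Remark 1.** Condition (c) has no constant positive solution. Thus no working correlation makes ERGEE ignorable, for any error law covered by the theorem. Huber's and Tukey's scores fail even with visit-specific tuning. Finite variance is needed: with Cauchy innovations, the score $u/(1+u^2)^2$ satisfies the key identity (A.3) of the Appendix for suitable $c_t$.

For explicit formulas, put $q=2/(\gamma+2)$ and normalize (1) as

$$h_q(u)=(1-q)^{-3/2}\,u\exp\Big\{-\frac{qu^2}{2(1-q)}\Big\},\qquad 0\le q<1.$$

For $Z\sim N(0,1)$ and $|\rho|<1$, completing the square gives

$$Eh_q\big(\rho u+\sqrt{1-\rho^2}\,Z\big)=\rho\,h_{\rho^2q}(u),\qquad Eh_q'(Z)=1,\qquad Eh_q^2(Z)=(1-q^2)^{-3/2}.\tag{3}$$

The bias of ERGEE is already present with two visits.

**Proposition 1.** *Let $m=2$ and $X=I_2$. Let the errors be standard bivariate normal with correlation $0<|\rho|<1$, and let $0<q<1$. With known scale and unit weights, the second component of ERGEE with working correlation $\alpha$ is proportional to $H_\alpha=1(T=2)\{h_q(e_2)-\alpha h_q(e_1)\}$. Then*

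$$\min_{|\alpha|<1}\ \sup_{\rm MAR}|EH_\alpha|=\frac{|\rho|\,(2^{1-r}-1)}{\sqrt{2\pi(1-\rho^2q)}}>0,\qquad r=\frac{1-q}{1-\rho^2q}.\tag{4}$$

*A single mechanism gives this value for every $\alpha$. Under it, ERGEE has no consistent sequence of roots, however $\alpha\in(-1,1)$ is estimated.*

Identity (3) also provides the repair. Let $\theta=(\beta,\sigma,\alpha)$ and $e_t=(y_t-x_t^\top\beta)/\sigma$. Let $\tilde x_t=w(x_t)x_t$, where $w$ is a Mallows-type weight. Define

$$U(\theta)=\tilde x_1h_{q_1}(e_1)+\sum_{t=2}^T\frac{\tilde x_t-\alpha\tilde x_{t-1}}{1-\alpha^2}\big\{h_{q_t}(e_t)-\alpha h_{\alpha^2q_t}(e_{t-1})\big\}.\tag{5}$$

For a fixed $q\in(0,1)$, we use one of two choices.

1. With $q_t=\alpha^{2(m-t)}q$, (5) is a robust GEE of the form (2) with an AR(1) working correlation. This is the solution found in Theorem 1.
2. With $q_t=q$, (5) is no longer of the form (2), but every visit has the same tuning. Only the lagged residual receives a wider score.

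The weights in (5) act on the covariates before the inverse correlation is applied. The opposite order, used in ERGEE, produces terms $x_j(R^{-1})_{jk}w(x_k)\psi(e_k)$ with $j\ne k$, which are unbounded in $x_j$.

### 2.2. Asymptotic properties

Let $N(\theta)$ be the estimating function for $(\sigma,\alpha)$ given in Section 3.1, and let $\Psi=(U^\top,N^\top)^\top$. Given a root $\tilde\theta$ of $\sum_{i=1}^n\Psi_i(\theta)=0$, put $\hat\delta_j=\min\{1,\lambda/|\tilde\beta_j|^{1+\tau}\}$ and $\hat\Delta=\operatorname{diag}(\hat\delta_j)$. Following Ueki (2009), we solve

$$(I_p-\hat\Delta)\sum_{i=1}^nU_i(\theta)-\hat\Delta\beta=0,\qquad\sum_{i=1}^nN_i(\theta)=0.\tag{6}$$

Let $\mathcal A_0=\{j:\beta_{0j}\ne0\}$. A subscript $*$ selects the coordinates belonging to $\mathcal A_0$, $\sigma$ and $\alpha$. Write $J=-E\,\partial\Psi(\theta_0)/\partial\theta^\top$ and $B=E\Psi(\theta_0)\Psi(\theta_0)^\top$.

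**Theorem 2.** *Assume conditions* (C1)–(C4) *of the Appendix. These allow either symmetric marginal errors given $(X,T)$ with arbitrary dependence, or normal AR(1) errors with unspecified MAR dropout. With probability tending to one, there is a root $\tilde\theta=\theta_0+O_p(n^{-1/2})$, and the corresponding system* (6) *has a root $\hat\theta$ such that*

(a) *$P(\{j:\hat\beta_j\ne0\}=\mathcal A_0)\to1$;*

(b) *$\sqrt n(\hat\theta_*-\theta_{0*})\xrightarrow{d}N(0,J_*^{-1}B_*J_*^{-\top})$, which is the limit obtained when $\mathcal A_0$ is known.*

*In the symmetric case, estimating $\sigma$ and $\alpha$ does not affect the limit law of $\hat\beta$.*

### 2.3. Influence function

We now drop the form (2) and ask what any estimator can achieve. Fix a working joint law of $Y$ given $X$, indexed by $\beta$. The two guarantees correspond to two models for the observed data $(X,T,Y_{(T)})$. The law of $X$ is unspecified in both.

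- **$\mathcal M_1$:** given $(X,T)$, each observed $y_t$ has its working marginal law. The dependence is arbitrary and may vary with $(X,T)$.
- **$\mathcal M_2$:** $Y$ has the working joint law, and dropout is MAR.

Model $\mathcal M_1$ is the setting of ERGEE, where one conditions on the number of visits and computes the centering constants from the marginal laws.

Let $P_0$ be the law under which the working model holds at $\beta_0$ and $T$ is independent of $(X,Y)$, with $\pi_t=P(T=t)>0$ for every $t\le m$. It belongs to both models. Consider an estimator that satisfies, under $P_0$,

$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\varphi(X_i,T_i,Y_{i(T_i)})+o_p(1),$$

where the influence function $\varphi$ is centered and square integrable.

Take any path $P_\varepsilon$ through $P_0$ that lies in $\mathcal M_1$ or in $\mathcal M_2$. Assume that it is differentiable in quadratic mean with score $s$ and has parameter $\beta_\varepsilon=\beta_0+\varepsilon b+o(\varepsilon)$. We call $\hat\beta$ *doubly regular* if, on every such path, $\sqrt n(\hat\beta-\beta_\varepsilon)$ has the same limit law under $\varepsilon=n^{-1/2}$ as under $\varepsilon=0$. By Le Cam's third lemma (van der Vaart, 1998, Chapters 6–7), this is equivalent to

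$$E(\varphi s)=b\quad\text{for every such path.}\tag{7}$$

Double regularity is thus the first-order form of the two guarantees.

First let the working law be $N(X\beta,R)$, where $R$ is a known positive definite correlation matrix. Write the successive regressions of the errors as

$$e_t=\sum_{j<t}b_{tj}e_j+\xi_t,\qquad \xi_t\sim N(0,v_t).$$

Put

$$d_t=x_t-\sum_{j<t}b_{tj}x_j,\qquad\mathcal I_t=P(T\ge t)\,E(d_td_t^\top)/v_t.$$

GEE with working correlation $R$ is doubly regular and efficient, with asymptotic covariance $(\sum_t\mathcal I_t)^{-1}$. Define

$$\mathcal V=\{t:\ b_{tj}\ne0\text{ for at most one }j\},\qquad\mathcal I_{\mathcal V}=\sum_{t\in\mathcal V}\mathcal I_t.$$

**Theorem 3.** *In this normal model, assume that $E\|X\|^2<\infty$ and that $\sum_t\mathcal I_t$ is nonsingular.*

(a) *If a doubly regular estimator has a bounded influence function, then*

$$\varphi=\sum_{t\in\mathcal V}1(T\ge t)D_t,$$

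*where the $D_t$ are martingale differences for $(\mathcal F_t)$. Moreover, $\mathcal I_{\mathcal V}$ is nonsingular and $\operatorname{Cov}(\varphi)\succeq\mathcal I_{\mathcal V}^{-1}$.*

(b) *If $\mathcal I_{\mathcal V}$ is nonsingular, there are doubly regular estimators with bounded influence, built from exponential scores, whose asymptotic covariances are arbitrarily close to $\mathcal I_{\mathcal V}^{-1}$.*

**Corollary 1.** *If $R$ is stationary with nonzero lag-one correlation, then $\mathcal V=\{1,\dots,m\}$ if and only if $R$ is AR(1). If $R$ is exchangeable with nonzero correlation, then $\mathcal V=\{1,2\}$.*

**Remark 2.** In a parametric model, the efficiency lost by bounding the influence function vanishes as the bound grows. Here it need not vanish. With correlated exchangeable errors, a covariate that is zero at the first two visits makes $\mathcal I_{\mathcal V}$ singular. No doubly regular estimator of $\beta$ then has bounded influence.

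The theorem also applies to estimators that fit a dropout model. Robust inverse probability methods can escape it only by giving up regularity in $\mathcal M_1$, where completers and dropouts may have different dependence.

We turn to generalized linear models. Call an estimating function *additive* if $U_t=\sum_{j\le t}f_{tj}(X,y_j)$, with square integrable summands that are centered given $X$. GEE and ERGEE have this form for every working correlation.

Let $S_m$ be the working likelihood score for $\beta$ and let $S_t=E(S_m\mid\mathcal F_t)$. When $E(U_TS_T^\top)$ is nonsingular, define the sandwich covariance at $P_0$ by

$$\Omega(U)=\{E(U_TS_T^\top)\}^{-1}E(U_TU_T^\top)\{E(U_TS_T^\top)\}^{-\top}.$$

**Theorem 4.** (a) *Suppose that the working law is a Markov chain given $X$, with arbitrary marginals and $E\|S_m\|^2<\infty$. Let $U$ be additive with $\Omega(U)$ defined, and let $\epsilon>0$. Then there is a bounded additive $U'$ with $\Omega(U')\preceq\Omega(U)+\epsilon I_p$ that has mean zero under every law in $\mathcal M_1\cup\mathcal M_2$ with parameter $\beta_0$.*

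(b) *Suppose that, given $X$ and a subject effect $\zeta>0$, the $y_t$ are independent Poisson variables with means $\zeta\exp(x_t^\top\beta)$. Let $\zeta$ be independent of $X$, with any fixed continuous distribution. If a doubly regular estimator has a bounded influence function, that function depends only on $X$, $\min(T,2)$ and the responses observed at the first two visits.*

Part (b) includes normal random intercepts and gamma frailties. In the gamma case the conditional means are linear, so ordinary GEE with the true covariance keeps both guarantees and uses every visit.

## 3. Issues in practical implementation

### 3.1. Nuisance parameters

The equations for $\sigma$ and $\alpha$ must also be ignorable. Put $r_1=e_1$ and $r_t=(e_t-\alpha e_{t-1})/\sqrt{1-\alpha^2}$. With $\gamma=2/q-2$, we take

$$N(\theta)=\Big(\sum_{t=1}^T\big\{e^{-r_t^2/\gamma}-\sqrt{1-q}\big\},\ \ \sum_{t=2}^Th_q(r_t)h_q(e_{t-1})\Big)^\top.\tag{8}$$

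Both components are bounded. Under normal AR(1) errors, $r_t$ is standard normal and independent of the past at the true parameter. Every summand is then a martingale difference.

### 3.2. Algorithm

*Step* 1. Solve $\sum_i\Psi_i(\theta)=0$ by Newton's method from a robust starting value.

*Step* 2. Compute $\hat\Delta$ and remove the covariates with $\hat\delta_j=1$.

*Step* 3. Solve the remaining equations in (6), and estimate $J_*$ and $B_*$ by sample averages.

The sample Jacobian should be used, because $J$ depends on the unknown dropout mechanism. Theorem 2 is a local result and does not assert convergence from an arbitrary starting value.

### 3.3. Tuning parameters

The choice $\lambda=(\log n/n)^{(1+\tau)/2}$ satisfies (C4). We prefer $q_t=q$ in (5), because the geometric choice gives little protection at early visits. For example, $m=5$, $\alpha=0.7$ and $\gamma_5=9$ give $\gamma_1\approx189$.

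Suppose that $q_t=q$, the covariates are bounded, $w\equiv1$, and $P_0$ has normal AR(1) errors with coefficient $\rho$. The proof of Theorem 3(b) shows that the asymptotic covariance is then at most $\kappa(q,\rho)$ times that of GEE, where

$$\kappa(q,\rho)=\frac{(1-q^2)^{-3/2}-\rho^2(1-\rho^4q^2)^{-3/2}}{1-\rho^2}\ \ge\ \kappa(q,0).\tag{9}$$

This bound does not depend on the design, so it can be used to fix $\gamma$ in advance.

## 4. Numerical studies

The values in Table 1 are evaluations of the formulas above. The first two rows use $\gamma=9$, which gives 95% efficiency for independent normal data.

The last row follows the design of Example 1 in Lv, Yang and Guo (2015). It has five visits, exchangeable normal errors, and centered covariates that we take to be i.i.d. across visits. Let $R_t$ be the correlation matrix of the first $t$ errors. As the dropout probabilities tend to zero, the efficiency ceiling in Theorem 3 tends to

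$$\frac{\operatorname{tr}R_2^{-1}}{\operatorname{tr}R_5^{-1}}=\frac{2/(1-\rho^2)}{4/(1-\rho)+1/(1+4\rho)}.$$

**Table 1.** Dropout bias and efficiency relative to GEE.

| $\rho$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Minimax bias (4) of the ERGEE equation | 0.015 | 0.021 | 0.021 | 0.011 |
| AR(1): guaranteed efficiency $1/\kappa$ of (5) | 0.946 | 0.936 | 0.918 | 0.885 |
| Exchangeable: ceiling for doubly regular estimators with bounded influence | 0.356 | 0.320 | 0.288 | 0.262 |

The bias in the first row is small, but it does not decrease with $n$. Under AR(1) errors it can be removed while retaining high efficiency. Under the exchangeable correlation $0.7$ of the original simulations, keeping both guarantees with bounded influence limits the efficiency to 29%.

## 5. Concluding remarks

The exponential score was brought into GEE for reasons of efficiency. Theorem 1 gives it a structural role: in class (R), it is the only score that can be tuned to ignore dropout under the AR(1) errors considered. Theorem 3 shows that, for normal errors, the restriction on the dependence is shared by every doubly regular estimator with bounded influence.

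These results concern exact first-order validity. The set $\mathcal V$ is discontinuous in $R$, and an analyst who accepts a small bias can use more visits. We have not determined the best trade-off between that bias and efficiency. Non-monotone missingness and data-driven choices of $\gamma$ are also outside our results.

## Appendix

Theorem 2 uses the following conditions.

(C1) The subjects are i.i.d., and $m$ and $p$ are fixed. The covariates and observed responses have finite fourth moments. The function $w$ is fixed and $w(x)x$ is bounded.

(C2) There is $\theta_0=(\beta_0,\sigma_0,\alpha_0)$, with $\sigma_0>0$ and $|\alpha_0|<1$, for which one of the following holds.

- (i) Given $(X,T)$, each observed $y_t-x_t^\top\beta_0$ is symmetric about zero, and $EN(\theta_0)=0$.
- (ii) Given $X$, the vector $Y$ is normal with mean $X\beta_0$ and covariance $\sigma_0^2(\alpha_0^{|j-k|})_{j,k}$, and dropout is MAR.

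(C3) The matrices $J$ and $J_*$ are nonsingular.

(C4) The constant $\tau>0$ is fixed, $\lambda\to0$, and $n^{(1+\tau)/2}\lambda\to\infty$.

The first lemma is the usual optional stopping criterion.

**Lemma 1.** *An integrable adapted sequence $(U_t)$ is ignorable if and only if it is a martingale with mean zero.*

**Proof.** Under MAR, $P(T\ge t\mid X,Y)$ is $\mathcal F_{t-1}$-measurable. Sufficiency follows from $U_T=U_1+\sum_{t\ge2}1(T\ge t)(U_t-U_{t-1})$. For necessity, $T=1$ gives $EU_1=0$. For $A\in\mathcal F_{t-1}$, comparing $T=t-1$ with $T=t-1+1_A$ gives $E\{1_A(U_t-U_{t-1})\}=0$. □

The next lemma belongs to the Marcinkiewicz–Linnik theory of identically distributed linear forms (Kagan et al., 1973, Chapter 2). We give a direct proof of the case we need.

**Lemma 2.** *Let $\eta$ be symmetric and nondegenerate. Let $\xi$ be independent of $\eta$, with variance $v\in(0,\infty)$. Suppose that*

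$$a_2\eta-\xi\overset d=a_1\eta,\qquad a_4\eta-\xi\overset d=a_3\eta$$

*for positive constants with $a_2>a_3$. Then $\eta$ and $\xi$ are centered normal.*

**Proof.** Let $G$ and $F$ be the characteristic functions of $\eta$ and $-\xi$, so that $G(a_1\omega)=G(a_2\omega)F(\omega)$. If $a_1=a_2$, then $F=1$ near zero, which is impossible. If $a_1<a_2$, then $|G(\omega)|\ge|G((a_1/a_2)^k\omega)|\to1$, so $\eta$ would be degenerate. The same argument applies to the second identity. Hence $a_1>a_2>a_3>a_4$, and

$$G(a_1\omega)G(a_4\omega)=G(a_2\omega)G(a_3\omega).\tag{A.1}$$

The function $G$ is real and even. If it had a smallest positive zero $\omega_0$, (A.1) would fail at $\omega=\omega_0/a_1$. Thus $G>0$ and $F>0$, and $\xi$ is symmetric.

For $\omega>0$, put $\ell(\omega)=-\omega^{-2}\log G(\omega)\ge0$. We have

$$\log G(a_1\omega)=\sum_{k\ge0}\log F\big((a_2/a_1)^k\omega\big),$$

and $\log F(\omega)\sim-v\omega^2/2$ at zero. Therefore $\ell(0+)=\ell_0=v/\{2(a_1^2-a_2^2)\}$.

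Take logarithms in (A.1), divide by $\omega$ and integrate from zero. This gives

$$\int_{a_2}^{a_1}x\,\ell(x\omega)\,dx=\int_{a_4}^{a_3}x\,\ell(x\omega)\,dx.$$

Letting $\omega\to0$ shows that the two weights have equal mass. Let $e^{W}$ and $e^{W'}$ be independent, with densities proportional to $x$ on $[a_2,a_1]$ and $[a_4,a_3]$ respectively. The continuous function $\nu(u)=\ell(e^u)$ then satisfies

$$E\nu(u+W)=E\nu(u+W'),\qquad u\in\mathbb R.\tag{A.2}$$

By (A.2), $E\int_{u+W'}^{u+W}\nu$ has zero derivative in $u$ and is constant. Since $\nu\ge0$ and $W'\le\log a_3<\log a_2\le W$, the integrals of $\nu$ over intervals of length $\log(a_2/a_3)$ are uniformly bounded.

Let $\chi$ be a Schwartz function whose Fourier transform has compact support, and put $K=(\nu-\ell_0)*\chi$. By the preceding bound, $K$ is bounded and tends to zero at $-\infty$. It also satisfies (A.2), so $(Ee^{izW}-Ee^{izW'})\hat K=0$ as distributions.

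The multiplier is entire and not identically zero, so $\hat K$ has finite support. Being bounded, $K$ is a trigonometric polynomial. A trigonometric polynomial that tends to zero at $-\infty$ vanishes. Since $\chi$ was arbitrary, $\nu\equiv\ell_0$. Thus $G(\omega)=e^{-\ell_0\omega^2}$ and $F(\omega)=e^{-v\omega^2/2}$. □

**Proof of Theorem 1.** *Necessity.* Since $X^\top$ is injective, Lemma 1 gives

$$Q_t\,E(g_{(t)}\mid\mathcal F_{t-1})=\begin{pmatrix}Q_{t-1}g_{(t-1)}\\0\end{pmatrix}.$$

Hence $E(g_t\mid\mathcal F_{t-1})$ is a linear combination of $g_1,\dots,g_{t-1}$. It is also a continuous function of $e_{t-1}$ alone. The vector $e_{(t-1)}$ has full support and $\psi$ is continuous and nonconstant, so only $g_{t-1}$ can occur. Using oddness, we obtain constants $k$ and $k_0$, depending on $t$, with

$$E\psi\Big(\frac{u+\xi_t}{c_t}\Big)=k\,\psi\Big(\frac{u}{|\rho|c_{t-1}}\Big)+k_0,\qquad u\in\mathbb R.\tag{A.3}$$

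In class (R), both terms involving $\psi$ are integrable in $u$, so $k_0=0$. The function $\int_u^\infty\psi$ is even, nonnegative and integrable. It is therefore proportional to the density of a symmetric variable $\eta$, which we take independent of $\xi_t$. Integrating (A.3) over $(u,\infty)$ shows that $c_t\eta-\xi_t$ and $|\rho|c_{t-1}\eta$ have proportional densities. Hence

$$c_t\eta-\xi_t\overset d=|\rho|c_{t-1}\eta.\tag{A.4}$$

In class (M), $\psi(u)$ is proportional to $2P(\eta\le u)-1$ for a symmetric variable $\eta$ with a continuous distribution. Letting $u\to\pm\infty$ in (A.3) gives $k=1$ and $k_0=0$. Again (A.4) follows.

Apply Lemma 2 to (A.4) at $t=2$ and $t=3$, with

$$(a_1,a_2,a_3,a_4)=(|\rho|c_1,\ c_2,\ |\rho|c_2,\ c_3).$$

Both $\eta$ and $\xi_t$ are centered normal. This gives (a) and (b), with $\gamma_t=2c_t^2\operatorname{Var}(\eta)$. Taking variances in (A.4) gives (c).

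*Sufficiency.* Conditions (a)–(c) give (A.4), and hence (A.3) with $k\ne0$ and $k_0=0$. Put $C_t=E\psi(e_t/c_t)$. There are then nonzero constants $l_t$ such that $\bar g_t=l_tg_t$ satisfies $E(\bar g_t\mid\mathcal F_{t-1})=\rho\bar g_{t-1}$. Let $R_t=(\rho^{|j-k|})_{j,k\le t}$ and $Q_t=R_t^{-1}\operatorname{diag}(l_1,\dots,l_t)$. The usual factorization of $R_t^{-1}$ gives

$$U_t=x_1\bar g_1+\sum_{j=2}^t\frac{(x_j-\rho x_{j-1})(\bar g_j-\rho\bar g_{j-1})}{1-\rho^2}.$$

This is a martingale with mean zero for every design. □

**Proof of Proposition 1.** Write $q'=\rho^2q$ and $\varpi(e_1)=P(T=2\mid e_1)$. By (3),

$$EH_\alpha=E\big[\varpi(e_1)\{\rho h_{q'}(e_1)-\alpha h_q(e_1)\}\big].$$

Let $\phi_a$ denote the $N(0,a)$ density, so that $h_q\phi_1=-\phi_{1-q}'$. Put $u_0=\{2(1-q)\log2\}^{1/2}$, and let $\varpi$ be the indicator of $A=(-u_0,0)\cup(u_0,\infty)$. Then

$$E(\varpi h_q)=2\phi_{1-q}(u_0)-\phi_{1-q}(0)=0,\qquad E(\varpi h_{q'})=\phi_{1-q'}(0)(2^{1-r}-1).$$

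This mechanism gives the value (4) for every $\alpha$.

For the reverse inequality, take

$$\alpha^*=\rho\,h_{q'}(u_0)/h_q(u_0)=\rho\,r^{3/2}2^{1-r}\in(-1,1).$$

The ratio $h_{q'}/h_q$ increases with $|u|$. Hence $h_{q'}-(\alpha^*/\rho)h_q$ is positive exactly on $A$, and it has mean zero. No $\varpi$ with values in $[0,1]$ gives a larger $|EH_{\alpha^*}|$.

Finally, $h_q$ is Lipschitz. Under the mechanism above, and along any consistent sequence of estimates of $\beta$, the sample mean of $H_\alpha$ converges to a nonzero constant uniformly in $|\alpha|<1$. Such estimates cannot be roots. □

**Proof of Theorem 2.** Under (C2)(i), $U(\beta_0,\sigma,\alpha)$ is a sum of odd functions of single errors, with coefficients determined by $(X,T)$. Its mean is zero for all $\sigma$ and $\alpha$. Under (C2)(ii), the summands of (5) and (8) are martingale differences at $\theta_0$, by (3) and Section 3.1, and Lemma 1 applies. In either case $E\Psi(\theta_0)=0$.

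Let $L=1+\|X\|+\|Y_{(T)}\|$. Near $\theta_0$, the function $\Psi$ is continuously differentiable. It is bounded by a multiple of $L$, and its derivative is bounded by a multiple of $L^3$. Write $\bar\Psi_n$ for its sample mean.

By the uniform law of large numbers, the map $\theta\mapsto\theta+J^{-1}\bar\Psi_n(\theta)$ is, with probability tending to one, a contraction with constant $1/2$ of a small fixed ball around $\theta_0$ into itself. Its fixed point satisfies

$$\|\tilde\theta-\theta_0\|\le2\|J^{-1}\bar\Psi_n(\theta_0)\|=O_p(n^{-1/2}).$$

By (C4), $\hat\delta_j=1$ for all $j\notin\mathcal A_0$ with probability tending to one, while $\hat\delta_j=O_p(\lambda)$ for $j\in\mathcal A_0$. System (6) then sets the inactive coefficients to zero. Divide each active equation by $n(1-\hat\delta_j)$ and the nuisance equations by $n$. The result is $\bar\Psi_{n*}=0$, perturbed by a linear term with coefficients $O_p(\lambda/n)$.

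The same contraction argument, followed by a Taylor expansion, gives a root with

$$\hat\theta_*-\theta_{0*}=J_*^{-1}\bar\Psi_{n*}(\theta_0)+o_p(n^{-1/2}).$$

This proves (a) and (b). Under (C2)(i), the derivative of $EU$ with respect to $(\sigma,\alpha)$ vanishes at $\theta_0$, which gives the last assertion. □

**Proof of Theorem 3.** (a) Write $\varphi=\varphi_t(X,e_{(t)})$ on $\{T=t\}$, and put $\varphi_0=0$. The first two steps use paths $dP_\varepsilon=(1+\varepsilon s)\,dP_0$ with bounded $s$ and constant $\beta$. For these, (7) reads $E(\varphi s)=0$.

*Step 1: each $\varphi_t$ is additive.* Let $p_t$ be the density of $e_{(t)}$. For distinct $j,k\le t$, a bounded function $a(X)$ and $\chi\in C_c^\infty(\mathbb R^t)$, take

$$s=1(T=t)\,a(X)\,\partial_j\partial_k\chi(e_{(t)})/p_t(e_{(t)}).$$

Every one-dimensional marginal of $\partial_j\partial_k\chi$ is zero, so the path lies in $\mathcal M_1$. Hence $\int\varphi_t(X,u)\,\partial_j\partial_k\chi(u)\,du=0$ almost surely. By using a countable dense family of test functions, we find that for almost every $X$ all mixed second derivatives of $\varphi_t(X,\cdot)$ vanish as distributions.

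A bounded smooth function with this property equals its first-order ANOVA expansion under $N(0,I_t)$. Apply this to mollifications of $\varphi_t(X,\cdot)$ and use bounded convergence. It follows that $\varphi_t(X,\cdot)$ is almost everywhere a sum of bounded functions of one coordinate each.

*Step 2: $(\varphi_t)$ is a martingale.* For $t\ge2$ and a bounded $\mathcal F_{t-1}$-measurable $a$, replace the dropout probabilities $\pi_t$ and $\pi_{t-1}$ by $\pi_t+\varepsilon a$ and $\pi_{t-1}-\varepsilon a$. The mechanism remains MAR, and the score is

$$s=a\{1(T=t)/\pi_t-1(T=t-1)/\pi_{t-1}\}.$$

Thus $E\{a(\varphi_t-\varphi_{t-1})\}=0$. Perturbing the law of $X$ gives $E(\varphi\mid X)=0$, and so $E(\varphi_1\mid X)=0$. The variables $D_t=\varphi_t-\varphi_{t-1}$ are therefore martingale differences.

*Step 3: $D_t=0$ for $t\notin\mathcal V$.* Fix $X$ and one coordinate of $D_t$. By Step 1,

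$$D_t=f(e_t)+\sum_{j<t}f_j(e_j),$$

with $f$ bounded. The function $H(u)=Ef(u+\xi_t)$ is bounded and smooth. By Step 2,

$$H\Big(\sum_{j<t}b_{tj}u_j\Big)=-\sum_{j<t}f_j(u_j)\quad\text{almost everywhere.}$$

Choose $j\ne k$ with $b_{tj}b_{tk}\ne0$. The mixed derivative gives $H''=0$, so the bounded function $H$ is constant. Convolution with a normal density is injective on bounded functions, so $f$ is constant almost everywhere. Then $D_t$ is $\mathcal F_{t-1}$-measurable and must vanish. This proves the representation of $\varphi$.

*Step 4: the bound.* The score for $\beta$ is $S=\sum_t1(T\ge t)d_t\xi_t/v_t$. Let $S_{\mathcal V}$ be the same sum over $t\in\mathcal V$, whose covariance is $\mathcal I_{\mathcal V}$. Martingale differences at different times are orthogonal, and $T$ is independent of $(X,Y)$. Hence (7) gives

$$I_p=E(\varphi S^\top)=E(\varphi S_{\mathcal V}^\top).$$

It follows that $\mathcal I_{\mathcal V}$ is nonsingular and that

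$$\operatorname{Cov}(\varphi)-\mathcal I_{\mathcal V}^{-1}=\operatorname{Cov}(\varphi-\mathcal I_{\mathcal V}^{-1}S_{\mathcal V})\succeq0.$$

(b) For $t\in\mathcal V$, write $e_t=\rho_te_{j(t)}+\xi_t$, so that $v_t=1-\rho_t^2$. If all $b_{tj}$ vanish, put $\rho_t=0$ and omit the lagged term. For $K>0$ and $0<q<1$, with residuals evaluated at $\beta$, define

$$U(\beta)=1(\|X\|\le K)\sum_{t\in\mathcal V}1(T\ge t)\frac{d_t}{v_t}\big\{h_q(e_t)-\rho_th_{\rho_t^2q}(e_{j(t)})\big\}.$$

This function and its derivative are bounded. It is unbiased in $\mathcal M_1$ by oddness, and in $\mathcal M_2$ by (3) and Lemma 1.

Let $\mathcal I_t^K$ be $\mathcal I_t$ with the factor $1(\|X\|\le K)$ inside the expectation. By (3) and orthogonality, at $P_0$,

$$\Sigma=-E\frac{\partial U}{\partial\beta^\top}=\sum_{t\in\mathcal V}\mathcal I_t^K,\qquad E(UU^\top)=\sum_{t\in\mathcal V}\kappa(q,\rho_t)\,\mathcal I_t^K.$$

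For large $K$, the matrix $\Sigma$ is nonsingular. By the contraction argument above, the root nearest to a consistent preliminary estimator is asymptotically linear, with bounded influence function $\Sigma^{-1}U(\beta_0)$.

Along any path in either model, boundedness and differentiability in quadratic mean give

$$0=E_\varepsilon U(\beta_\varepsilon)=\varepsilon\{E(Us)-\Sigma b\}+o(\varepsilon).$$

Thus (7) holds. Finally, $\kappa(q,\rho_t)\to1$ as $q\to0$, and $\Sigma\to\mathcal I_{\mathcal V}$ as $K\to\infty$. □

**Proof of Corollary 1.** An AR(1) matrix has $\mathcal V=\{1,\dots,m\}$. Conversely, let the lag-one correlation be $\rho\ne0$. Suppose that the first $t-1$ errors are AR(1) and that $e_t=be_j+\xi_t$ for some $j<t$. Then $|b|<1$ and $\rho=b\rho^{t-1-j}$. This forces $j=t-1$ and $b=\rho$, and induction gives the first claim.

For exchangeable $R$, we have $b_{tj}=\rho/\{1+(t-2)\rho\}\ne0$ for all $j<t$. □

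**Proof of Theorem 4.** (a) Let $\mathcal H$ be the $L^2$ closure of the scalar additive functions of all $m$ visits. Let $S^*$ be the coordinatewise projection of $S_m$ on $\mathcal H$, and put $S_t^*=E(S^*\mid\mathcal F_t)$. For any additive $U$,

$$E(U_tS_t^\top)=E(U_tS_m^\top)=E(U_tS^{*\top})=E(U_tS_t^{*\top}).$$

The same identity holds at the independent time $T$. As in Step 4 above, $\mathcal I^*=E(S_T^*S_T^{*\top})$ is nonsingular and $\Omega(U)\succeq(\mathcal I^*)^{-1}$.

By truncating and recentering the summands, we can approximate $S^*$ in $L^2$ by a bounded additive function $U_m'$. Put $U_t'=E(U_m'\mid\mathcal F_t)$ under the working law. By the Markov property, each summand belonging to a visit after $t$ becomes a centered function of $(X,y_t)$. Thus $(U_t')$ is a bounded additive martingale.

Additivity gives mean zero in $\mathcal M_1$, and Lemma 1 gives mean zero in $\mathcal M_2$. As $U_m'\to S^*$, we have $U_T'\to S_T^*$ in $L^2$. Hence $\Omega(U')\to(\mathcal I^*)^{-1}$.

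(b) Follow the proof of Theorem 3(a), with responses in place of errors. In Step 1, replace $\partial_j\partial_k\chi$ by the function with alternating values $\pm1$ at the corners of a unit lattice square in coordinates $j$ and $k$. Replace $p_t$ by the conditional mass function, and let $a(X)$ have bounded support. The score is bounded and the marginals are unchanged. All mixed second differences of $\varphi_t$ therefore vanish, so $\varphi_t$ is additive. Step 2 is unchanged.

Fix $X$ and $t\ge3$, and write a coordinate of $D_t$ as $f(y_t)+\sum_{j<t}f_j(y_j)$, with $f$ bounded. Put $\Lambda=\sum_{j<t}\exp(x_j^\top\beta_0)$ and $\bar f(z)=E\{f(y_t)\mid\zeta=z\}$. Then $E\{f(y_t)\mid\mathcal F_{t-1}\}=H(y_1+\dots+y_{t-1})$, where

$$H(k)=\frac{E\{\bar f(\zeta)\zeta^ke^{-\Lambda\zeta}\}}{E(\zeta^ke^{-\Lambda\zeta})}.$$

Since $D_t$ is a martingale difference, $H(y_1+\dots+y_{t-1})$ is additive. Its mixed difference in $y_1$ and $y_2$ shows that $H$ is affine. Being bounded, $H$ equals a constant $c$.

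The signed measure $\{\bar f(z)-c\}e^{-\Lambda z}P(\zeta\in dz)$ thus has all moments zero. It has a finite exponential moment, so it vanishes. The function $\bar f$ is entire and equals $c$ on an uncountable set, so $\bar f\equiv c$. Comparing power series coefficients gives $f\equiv c$.

Hence $D_t=0$ for $t\ge3$, and $\varphi=D_1+1(T\ge2)D_2$. □

## References

Bickel, P.J., Ritov, Y., Wellner, J.A., 1991. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. Ann. Statist. 19, 1316–1346.

Cantoni, E., de Luna, X., 2018. Robust semiparametric inference with missing data. arXiv:1803.08764.

Diggle, P., Farewell, D., Henderson, R., 2007. Analysis of longitudinal data with drop-out: objectives, assumptions and a proposal. J. R. Stat. Soc. Ser. C 56, 499–550.

Fan, Y., Qin, G., Zhu, Z., 2012. Variable selection in robust regression models for longitudinal data. J. Multivariate Anal. 109, 156–167.

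Farewell, D.M., 2010. Marginal analyses of longitudinal data with an informative pattern of observations. Biometrika 97, 65–78.

He, X., Fung, W.K., Zhu, Z., 2005. Robust estimation in generalized partial linear models for clustered data. J. Amer. Statist. Assoc. 100, 1176–1184.

Jansen, I., Beunckens, C., Molenberghs, G., Verbeke, G., Mallinckrodt, C., 2006. Analyzing incomplete discrete longitudinal clinical trial data. Statist. Sci. 21, 52–69.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. Characterization Problems in Mathematical Statistics. Wiley, New York.

Kessler, M., Sørensen, M., 1999. Estimating equations based on eigenfunctions for a discretely observed diffusion process. Bernoulli 5, 299–314.

Künsch, H., 1984. Infinitesimal robustness for autoregressive processes. Ann. Statist. 12, 843–863.

Liang, K.Y., Zeger, S.L., 1986. Longitudinal data analysis using generalized linear models. Biometrika 73, 13–22.

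Lv, J., Yang, H., Guo, C., 2015. An efficient and robust variable selection method for longitudinal generalized linear models. Comput. Statist. Data Anal. 82, 74–88.

Qin, G., Zhu, Z., Fung, W.K., 2016. Robust estimation of generalized partially linear model for longitudinal data with dropouts. Ann. Inst. Statist. Math. 68, 977–1000.

Qu, A., Lindsay, B.G., Lu, L., 2010. Highly efficient aggregate unbiased estimating functions approach for correlated data with missing at random. J. Amer. Statist. Assoc. 105, 194–204.

Robins, J.M., Rotnitzky, A., Zhao, L.P., 1995. Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. J. Amer. Statist. Assoc. 90, 106–121.

Rubin, D.B., 1976. Inference and missing data. Biometrika 63, 581–592.

Shen, L.Z., 1995. On optimal B-robust influence functions in semiparametric models. Ann. Statist. 23, 968–989.

Ueki, M., 2009. A note on automatic variable selection using smooth-threshold estimating equations. Biometrika 96, 1005–1011.

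van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Wang, X., Jiang, Y., Huang, M., Zhang, H., 2013. Robust variable selection with exponential squared loss. J. Amer. Statist. Assoc. 108, 632–643.

Wang, Y.G., Lin, X., Zhu, M., 2005. Robust estimating functions and bias correction for longitudinal data analysis. Biometrics 61, 684–691.

Yi, G.Y., He, W., 2009. Median regression models for longitudinal data with dropouts. Biometrics 65, 618–625.
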